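# Admissible lower bounds for independent resolvent parameters in finite and countable systems of split mixed equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Halpern-type method of Karahan and Ugwunnadi for a consistent system of $N$ monotone split mixed equilibrium problems and an infinite family of demiclosed, uniformly demimetric mappings in real Hilbert spaces. Each resolvent is given its own parameter. For every $N\ge2$, finite or countably infinite, and every vanishing nonsummable sequence of anchor weights, we determine all lower bounds $\rho_n\in(0,1]$ on these parameters that guarantee, for all such problems, strong convergence to the solution nearest to the anchor. The weights and bounds may be arbitrarily irregular, and no Lipschitz or compactness assumption is made. Finite and countable systems obey different criteria: with weights $1/(n+1)$, a positive lower bound at the perfect squares alone suffices for every finite system, but not for every countable one. Sufficiency also holds for $N=1$ and for a parameter common to all resolvents. Necessity is not claimed in those two cases.

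**Keywords:** Split problem, Mixed equilibrium problem, Demimetric mapping, Resolvent parameter, Strong convergence

**2020 MSC:** 47H05, 47H09, 47J25

## 1 Introduction and Preliminaries

Throughout, $H,H_1,H_2$ are real Hilbert spaces and $C$ is a nonempty closed convex set. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_C$ for the metric projection, and $\operatorname{Fix}S$ for the fixed point set of $S$.

**Definition 1.1.** A mapping $S:C\to H$ with $\operatorname{Fix}S\neq\emptyset$ is called

1. *$k$-demimetric* [16], where $k<1$, if $\langle x-q,x-Sx\rangle\ge\frac{1-k}{2}\|x-Sx\|^2$ for all $x\in C$ and $q\in\operatorname{Fix}S$;
2. *demiclosed* if $x_n\rightharpoonup z$ and $x_n-Sx_n\to0$ imply $Sz=z$.

For $F:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R\cup\{+\infty\}$, put
$$MEP(F,\varphi)=\{z\in\operatorname{dom}\varphi: F(z,y)+\varphi(y)-\varphi(z)\ge0\ \ \forall y\in C\}.$$
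Such problems were studied by Blum and Oettli [3], and their split versions by He [10] and by Onjai-uea and Phuengrattana [15]. Given pairs $(F_i,\varphi_i)$ on $C_i\subset H_1$, pairs $(G_i,\phi_i)$ on $Q_i\subset H_2$, a bounded linear operator $A:H_1\to H_2$ and mappings $S_m$, we seek a point of
$$\Gamma=\Big\{z\in\bigcap_{m=1}^\infty\operatorname{Fix}S_m:\ z\in MEP(F_i,\varphi_i),\ Az\in MEP(G_i,\phi_i)\text{ for all }i\Big\}.$$

In 2023, Karahan and Ugwunnadi [12] treated $N<\infty$ such split problems by the following variant of Halpern's iteration [9], where $T_r^{F_i}$ and $T_r^{G_i}$ are the resolvents recalled in Section 2:
$$\begin{cases}u_n=J_1\cdots J_Nx_n,\qquad J_i=T^{F_i}_{r_n}\big(I-\gamma A^*(I-T^{G_i}_{r_n})A\big),\\ y_n=(1-\beta_n)u_n+\beta_n\sum_m\eta_mS_mu_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)\big((1-\delta)x_n+\delta y_n\big).\end{cases}\tag{1.1}$$

**Theorem 1.2** ([12, Theorem 3.1]). Let the bifunctions satisfy (A1)–(A4) below and the coercivity and boundedness conditions (A5)–(A6) of [12], with each $G_i$ upper semicontinuous in its first variable. Let $\varphi_i,\phi_i$ be proper, convex and lower semicontinuous. Let $S_m$ be $k_m$-demimetric and demiclosed on $C=\bigcap_iC_i$, and let $\Gamma\ne\emptyset$. Take $u,x_1\in C$, $\alpha_n,\beta_n,\eta_m,\delta\in(0,1)$ and $0<\gamma<1/\|A\|^2$ such that
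$$\alpha_n\to0,\quad \sum_n\alpha_n=\infty,\quad 0<a\le\beta_n\le b<1-\sup_mk_m,\quad\sum_m\eta_m=1,\quad\liminf_nr_n>0 .$$
Then (1.1) converges strongly to $P_\Gamma u$.

For a single maximal monotone operator with a zero, Brézis and Lions [5] showed in 1978 that $\sum r_n^2=\infty$ suffices for weak convergence of the proximal point method. Anchored methods for two operators were studied by Boikanyo and Moroşanu [4]. The split case, with $\gamma<2/\|A\|^2$, was treated by Byrne, Censor, Gibali and Reich [7]. A hybrid scheme for countably many equilibrium problems appears in [17]. The closest result known to us is [18, Theorem 3.1]. For one bifunction and one demiclosed strongly quasi-nonexpansive mapping, it allows $r_n\to0$ under a condition on the quotients $\alpha_n/r_n^2$.

We ask exactly which lower bounds can replace $\liminf r_n>0$. Theorem 3.1 gives one sufficient condition for finite systems and another for countable systems. It contains Theorem 1.2, and it can apply when $\alpha_n/r_n^2$ is arbitrarily large outside a set of density zero. Theorem 3.2 shows that both conditions are necessary when $N\ge2$ and the resolvents may choose their parameters independently above the bound. The difference between finite and countable systems comes from a rigidity property of weak limits, established in Step 3 of the proof of Theorem 3.1.

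## 2 Preliminaries

If $v_j\rightharpoonup z$ and $\lim\|v_j-z\|$ exists, then Opial's identity holds:
$$\lim\|v_j-y\|^2=\lim\|v_j-z\|^2+\|z-y\|^2\qquad(y\in H).\tag{2.1}$$

We use the following standard facts [2]. A monotone operator $B$ is maximal if and only if $I+B$ is onto. In that case $B^{-1}0$ and $\overline{\operatorname{dom}B}$ are closed and convex. Moreover, $a_j\in Bv_j$, $a_j\to0$ and $v_j\rightharpoonup z$ then imply $0\in Bz$. The fixed point set of a demimetric mapping is closed and convex [16].

Our assumptions on a bifunction $F:C\times C\to\mathbb R$ are, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{\lambda\downarrow0}F(\lambda z+(1-\lambda)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The next lemma is essentially known (see [1, 3]). We include the argument to show that no coercivity or boundedness hypothesis is needed.

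**Lemma 2.1.** Let $F$ satisfy (A1)–(A4), and let $\varphi$ be proper, convex and lower semicontinuous on $C$. For $z\in\operatorname{dom}\varphi$ put
$$Bz=\{a\in H:F(z,y)+\varphi(y)-\varphi(z)\ge\langle a,y-z\rangle\ \ \forall y\in C\},$$
and put $Bz=\emptyset$ otherwise. Then $B$ is maximal monotone and $B^{-1}0=MEP(F,\varphi)$. For $r>0$, the point $T_r^Fx:=(I+rB)^{-1}x$ is the unique $z\in\operatorname{dom}\varphi$ such that
$$\Phi(z,y):=F(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad\forall y\in C.\tag{2.2}$$

**Proof.** By (A2), $B$ is monotone. Since (2.2) says that $(x-z)/r\in Bz$, it suffices to solve (2.2). For $y\in\operatorname{dom}\varphi$, let
$$K_y=\{z\in C:F(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle z-y,z-x\rangle\le0\}.$$
This set is closed and convex. It is bounded because $F(y,\cdot)+\varphi$ has a continuous affine minorant, so it is weakly compact.

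If a convex combination $z$ of $y_1,\dots,y_l$ belonged to no $K_{y_j}$, then (A2) would give $\Phi(z,y_j)<0$ for all $j$. Convexity would then give $0=\Phi(z,z)<0$. Thus $\operatorname{conv}\{y_1,\dots,y_l\}\subset\bigcup_jK_{y_j}$. By Fan's lemma [8], weakly compact sets with this covering property have a common point $z$.

Put $y_\lambda=\lambda y+(1-\lambda)z$. Since $z\in K_{y_\lambda}$,
$$0\le\lambda F(y_\lambda,y)+(1-\lambda)F(y_\lambda,z)\le\lambda F(y_\lambda,y)+\lambda(1-\lambda)\big[\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\big].$$
Divide by $\lambda$, let $\lambda\downarrow0$ and use (A3). □

We also need a normalized form of the generalized pseudomonotonicity of maximal monotone operators (compare [6]).

**Lemma 2.2.** If $B$ is maximal monotone, $0\ne a_j\in Bv_j$ and $v_j\rightharpoonup z$, then
$$\liminf_j\langle a_j/\|a_j\|,v_j-z\rangle\ge0 .$$

**Proof.** Pass to a subsequence that realizes the lower limit and satisfies $\|a_j\|\to c\in[0,\infty]$.

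If $c=0$, then $0\in Bz$, and monotonicity gives the claim.

If $c=\infty$, divide $\langle a_j-b,v_j-y\rangle\ge0$, where $b\in By$, by $\|a_j\|$. This gives $\liminf\langle a_j/\|a_j\|,v_j-y\rangle\ge0$ for all $y\in\operatorname{dom}B$. The set $\overline{\operatorname{dom}B}$ is weakly closed and so contains $z$. Let $y\to z$.

If $0<c<\infty$, we may assume $a_j\rightharpoonup a$. Choose $y$ and $b\in By$ with $y+b=z+a$. Then
$$0\le\lim\langle a_j-b,v_j-y\rangle=\lim\langle a_j,v_j-z\rangle-\|z-y\|^2.\qquad\square$$

From now on $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. An interval of indices means the set of positive integers in that interval. For a nonnegative sequence $\nu$ we write $\nu(X)=\sum_{n\in X}\nu_n$.

A *window* is a finite interval $W$ with $\alpha(W)\le1$. A set $Y\subset\mathbb N$ is *negligible* if
$$\bar d(Y):=\lim_{n\to\infty}\ \sup\{\alpha(Y\cap W):W\subset[n,\infty)\text{ is a window}\}=0 .$$
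Define
$$\ell_n=\min\{\ell\in\mathbb N:\ \ell\,\alpha([n,n+\ell))\ge1\},\qquad I_n^K=[n-K\ell_n,\,n+K\ell_n].$$
Then $\ell_n\ge2$ and $\ell_n\to\infty$. Minimality gives
$$\alpha([n,n+\ell_n-1))<2/\ell_n.\tag{2.3}$$
For $\alpha_n=1/(n+1)$ we have $\ell_n\sim\sqrt n$, and the negligible sets are those of natural density zero.

**Definition 2.3.** For a nonnegative sequence $w$ and $\theta,K>0$, put
$$\Psi_{\theta,K}(n)=\ell_n\,w([n-\theta\ell_n,\,n+K\ell_n]).$$
We consider two conditions on $w$.

- **(R)** For every $\theta>0$, any set on which each of $\Psi_{\theta,1},\Psi_{\theta,2},\dots$ is bounded is negligible. The bound for $\Psi_{\theta,K}$ may depend on $K$.
- **(R\*)** For every $\theta>0$, any set on which $\Psi_{\theta,\theta}$ is bounded is negligible.

Clearly $\liminf w_n>0$ implies (R\*), which implies (R). Both conditions persist if $w$ is increased or multiplied by a positive constant. They are modelled on Molchanov's criterion for Schrödinger operators [14], and $\ell_n$ is an analogue of Otelbaev's length function from that theory.

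The last lemma is a Vitali-type covering estimate. Call a set $X$ *$\theta$-separated* if $n'\ge n+\theta\ell_n$ for all $n<n'$ in $X$.

**Lemma 2.4.** Let $\nu\ge0$ be summable, and let $K\ge1$, $\lambda>0$ and $0<\theta\le1$. Let $X$ be a finite set such that $\ell_n\nu(I_n^K)\ge\lambda$ for all $n\in X$.

(a) If $X$ is $\theta$-separated, then $\sum_{n\in X}1/\ell_n\le14K\nu(\mathbb N)/(\theta\lambda)$.

(b) In every case, $\alpha(X)\le56K\nu(\mathbb N)/\lambda$.

**Proof.** (a) Select $n\in X$ with least $\ell_n$, delete all $n'\in X$ with $I_{n'}^K\cap I_n^K\neq\emptyset$, and repeat. The selected intervals are disjoint.

Let $L=2^j\ell_n$ with $j\ge0$. The points deleted with $n$ that satisfy $L\le\ell_{n'}<2L$ lie within $3KL$ of $n$ and are at least $\theta L$ apart. There are therefore at most $7K/\theta$ of them. Summing over $j$, the points deleted with $n$ contribute at most
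$$\frac{14K}{\theta\ell_n}\le\frac{14K\nu(I_n^K)}{\theta\lambda}.$$
Now sum over the selected $n$.

(b) Cover $X$ from left to right by intervals $[n,n+\ell_n-1)$, each starting at the first uncovered point of $X$. The starting points are $\frac12$-separated, so (2.3) and (a) apply. □

## 3 Main Results

Let $N\in\mathbb N\cup\{\infty\}$ be the number of split problems. Put $N_n=N$ if $N<\infty$, and $N_n=n$ if $N=\infty$. The standing hypotheses are as follows.

**(H)** The sets $C,C_i\subset H_1$ and $Q_i\subset H_2$ are nonempty, closed and convex, and $A:H_1\to H_2$ is bounded and linear. The bifunctions $F_i$ on $C_i$ and $G_i$ on $Q_i$ satisfy (A1)–(A4). The functions $\varphi_i$ on $C_i$ and $\phi_i$ on $Q_i$ are proper, convex and lower semicontinuous. The mappings $S_m:C\to H_1$ are $k_m$-demimetric and demiclosed, with $\bar k=\sup_mk_m<1$. Finally, $\Gamma\ne\emptyset$.

Given $u,x_1\in H_1$ and $r_{n,i},s_{n,i}>0$, define
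$$\begin{cases}J_{n,i}=T^{F_i}_{r_{n,i}}\big(I-\gamma_nA^*(I-T^{G_i}_{s_{n,i}})A\big),\\ u_n=J_{n,1}J_{n,2}\cdots J_{n,N_n}x_n,\\ y_n=(1-\beta_n)u_n+\beta_n\sum_m\eta_mS_mu_n,\\ z_n=(1-\delta)x_n+\delta y_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)z_n.\end{cases}\tag{3.1}$$
Like (1.1), this scheme makes sense only if $u_n\in C$ for all $n$. We assume this throughout. It is automatic when $C_1\subset C$.

**Theorem 3.1.** Assume (H) and the following conditions:

(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $0<\beta_n\le\bar\beta<1-\bar k$ and $0<\gamma_n\le\bar\gamma$, where $\bar\gamma\|A\|^2<2$;

(iii) $\eta_m>0$, $\sum\eta_m=1$ and $\delta\in(0,1)$;

(iv) the sequence $w_n=\min_{i\le N_n}\min\{1,\beta_n,\gamma_n,r_{n,i}^2,\gamma_ns_{n,i}^2\}$ satisfies (R) if $N<\infty$, and (R\*) if $N=\infty$.

Then the sequence (3.1) converges strongly to $p=P_\Gamma u$.

**Proof.** The set $\Gamma$ is closed and convex, so $p$ exists and $\langle u-p,q-p\rangle\le0$ for all $q\in\Gamma$. The argument has six steps.

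**Step 1. Basic estimates.** Let $\kappa=(1-\bar k)/2$, $v\in C$ and $q\in\bigcap_m\operatorname{Fix}S_m$. Then $\|v-S_mv\|\le\|v-q\|/\kappa$. Hence $V=\sum\eta_mS_m$ is well defined, and
$$\langle v-q,v-Vv\rangle\ge\kappa\sum_m\eta_m\|v-S_mv\|^2\ge\kappa\|v-Vv\|^2.\tag{3.2}$$
In particular, $v_j\rightharpoonup z$ and $v_j-Vv_j\to0$ imply $z\in\bigcap_m\operatorname{Fix}S_m$.

The passage from $x_n$ to $y_n$ consists of $2N_n+1$ *moves* $v\mapsto v-\tau U^*h$, of three types:

| Type | $U$ | $\tau$ | $h$ | parameter $t$ |
|---|---|---|---|---|
| F | $I$ | $1$ | $v-T_t^{F_i}v$ | $r_{n,i}$ |
| G | $A$ | $\gamma_n$ | $Av-T_t^{G_i}Av$ | $s_{n,i}$ |
| S | $I$ | $\beta_n$ | $v-Vv$ | $1$ |

For types F and G, the corresponding operator $B$ of Lemma 2.1 satisfies
$$h/t\in B(Uv-h).\tag{3.3}$$
Thus $\langle h,Uv-Uq\rangle\ge\|h\|^2$ for $q\in\Gamma$. Together with (3.2), this shows that every move lowers $\|v-q\|^2$ by at least $c\tau\|h\|^2$, where
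$$c=\min\{1,\ 2-\bar\gamma\|A\|^2,\ 1-\bar k-\bar\beta\}>0.$$

Put $E_n=\|x_n-y_n\|^2+\sum\tau\|h\|^2$, where the sum runs over the moves of iteration $n$. There is $c_0>0$ such that, for all $q\in\Gamma$,
$$\begin{aligned}D_n(q)&:=\|x_n-q\|^2-\|z_n-q\|^2\\&=\delta\big(\|x_n-q\|^2-\|y_n-q\|^2\big)+\delta(1-\delta)\|x_n-y_n\|^2\ge c_0E_n.\end{aligned}\tag{3.4}$$
It follows that $\|x_{n+1}-q\|\le\max\{\|u-q\|,\|x_n-q\|\}$, so the iterates and all intermediate points are bounded. Each move has length $O(\sqrt{E_n})$, and
$$\|z_n-x_n\|\le\sqrt{E_n},\qquad\|x_{n+1}-z_n\|=O(\alpha_n).\tag{3.5}$$

The set $\Gamma_0=\Gamma\cap\overline{\operatorname{conv}}\{p,x_1,x_2,\dots\}$ is nonempty, bounded and separable. Uniformly in $q\in\Gamma_0$,
$$\sum_{a\le n<b}D_n(q)=\|x_a-q\|^2-\|x_b-q\|^2+O\big(\alpha([a,b))\big).\tag{3.6}$$
Choose a dense sequence $(q_l)$ in $\Gamma_0$ and set $\mu_n=\alpha_n+\sum_{l\ge1}2^{-l}D_n(q_l)$. Then
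$$\alpha_n+c_0E_n\le\mu_n,\qquad\mu(Z)=O(1+\alpha(Z))\ \text{ for all finite intervals }Z.\tag{3.7}$$

**Step 2. Identification of weak limits.** Let $\chi_n$ be the largest value of $\|h\|/\min\{1,t\}$ among the moves of iteration $n$. The definition of $w_n$ gives
$$w_n\chi_n^2\le E_n.\tag{3.8}$$

We claim that *if $b_j\to\infty$, $E_{b_j}\to0$, $\chi_{b_j}\to0$ and $x_{b_j}\rightharpoonup z$, then $z\in\Gamma$.*

Fix $i$. The two moves of problem $i$ and the move of type S are among the last $2i+1$ moves. Their starting points therefore lie within $O(i\sqrt{E_n})$ of $y_n$, and hence of $x_n$. Along $n=b_j$ they converge weakly to $z$, while $h\to0$ and $h/t\to0$. By (3.3), $z\in MEP(F_i,\varphi_i)$ and $Az\in MEP(G_i,\phi_i)$. By (3.2), $z$ is fixed by every $S_m$.

**Step 3. Rigidity for finite systems.** Let $N<\infty$. We claim that *if $a_j\le b_j$ and*
$$\mu([a_j,b_j))\to0,\qquad\sum_{a_j\le n<b_j}\sqrt{E_n}\le\Lambda<\infty,\qquad x_{a_j}\rightharpoonup z,\qquad x_{b_j}\rightharpoonup z'\in\Gamma,$$
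*then $z=z'$.*

We first show that $0<E_{n_j}\to0$ and $x_{n_j}\rightharpoonup y$ imply
$$\liminf_j\frac{\langle x_{n_j}-z_{n_j},\,x_{n_j}-y\rangle}{\sqrt{E_{n_j}}}\ge0.\tag{3.9}$$
The sum $x_n-z_n=\delta\sum\tau U^*h$ has $2N+1$ terms, and every starting point satisfies $\|v-x_n\|=O(\sqrt{E_n})$. If (3.9) failed, then for one fixed move and some $\varepsilon>0$ we would have, along a subsequence,
$$\tau\langle h,Uv-Uy\rangle\le-\varepsilon\sqrt{E_{n_j}} .$$
Since $\tau\|h\|\le\sqrt{\tau E_{n_j}}$, this gives $\sqrt\tau\,\langle h/\|h\|,Uv-Uy\rangle\le-\varepsilon$. So $\tau$ is bounded away from zero, and therefore $h\to0$. As $\tau$ is also bounded above,
$$\limsup\,\langle h/\|h\|,Uv-Uy\rangle<0 .$$
For types F and G this contradicts (3.3) and Lemma 2.2, because $Uv-h\rightharpoonup Uy$. For type S, the point $y$ is a common fixed point of the $S_m$, and we contradict (3.2) with $q=y$. This proves (3.9).

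Now pass to a subsequence along which
$$\Delta=\lim\|x_{a_j}-z\|^2,\qquad\Delta'=\lim\|x_{b_j}-z'\|^2$$
exist, and fix $M\in\mathbb N$. Since $E_n\to0$ uniformly on $[a_j,b_j)$, there are indices $a_j=a_j^0\le\dots\le a_j^M=b_j$ such that $\sum\sqrt{E_n}\le\Lambda/M+o(1)$ on each piece $[a_j^l,a_j^{l+1})$. Along a further subsequence,
$$x_{a_j^l}\rightharpoonup\zeta_l,\qquad\|x_{a_j^l}-\zeta_l\|^2\to\Delta_l\qquad(0\le l\le M).$$

If $n_j$ lies in the $l$-th piece, then by (3.5) every weak cluster point $y$ of $(x_{n_j})$ satisfies $\|y-\zeta_l\|\le\Lambda/M$. Consequently
$$\langle x_n-z_n,x_n-\zeta_l\rangle\ge-(\Lambda/M+o(1))\sqrt{E_n}$$
uniformly on that piece. Indeed, a sequence of violating indices would have a subsequence contradicting (3.9). Hence, on the $l$-th piece,
$$\|x_{n+1}-\zeta_l\|^2\le\|x_n-\zeta_l\|^2+2(\Lambda/M+o(1))\sqrt{E_n}+O(\mu_n).$$
Summing over the piece and using (2.1), we obtain
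$$\Delta_{l+1}+\|\zeta_{l+1}-\zeta_l\|^2\le\Delta_l+2\Lambda^2/M^2 .$$
Thus $\Delta'\le\Delta+2\Lambda^2/M$. Since $M$ is arbitrary, $\Delta'\le\Delta$.

On the other hand, $\sum_{a_j\le n<b_j}D_n(q_l)\le2^l\mu([a_j,b_j))\to0$ for each $l$. By (3.6),
$$\|x_{a_j}-q\|^2-\|x_{b_j}-q\|^2\to0$$
for every $q=q_l$, and by density and boundedness for every $q\in\Gamma_0$. The weak limit $z'$ belongs to $\Gamma_0$. Taking $q=z'$ and using (2.1) gives $\Delta+\|z-z'\|^2=\Delta'$. Therefore $z=z'$.

**Step 4. Removal of exceptional indices.** For $K\in\mathbb N$ and $\lambda>0$, let
$$X(K,\lambda)=\{n:\ \ell_n\min\{1,\mu(I_n^K)\}\ge\lambda\}.$$
Given a window $W$, enlarge it to $W'$ by adding on each side an interval of $\alpha$-mass between $1$ and $2$, stopping on the left at index $1$ if necessary. By (3.7), $\mu(W')=O(1)$. Since $\mu\ge\alpha$, we have $\mu(I_n^K\cap W')\ge\min\{1,\mu(I_n^K)\}$ for $n\in W$. Lemma 2.4(b), applied to the restriction of $\mu$ to $W'$, gives
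$$\alpha(W\cap X(K,\lambda))\le c_1K/\lambda,$$
with $c_1$ independent of $W$, $K$ and $\lambda$.

Let $Y$ be a non-negligible set. Choose $\lambda_K$ with $\sum_Kc_1K/\lambda_K<\bar d(Y)$. Then $Y'=Y\setminus\bigcup_KX(K,\lambda_K)$ is non-negligible. Since $\ell_n\to\infty$, for each $K$ and all sufficiently large $n\in Y'$ we have
$$\mu(I_n^K)\le\frac{\lambda_K}{\ell_n},\qquad\sum_{k\in Z}\sqrt{E_k}\le\Big(\frac{\lambda_K|Z|}{c_0\ell_n}\Big)^{1/2}\quad(Z\subset I_n^K).\tag{3.10}$$
The second estimate follows from the first by the Cauchy–Schwarz inequality. For such $n$ and for $0<\theta,K'\le K$, (3.8) provides an index $b\in[n-\theta\ell_n,n+K'\ell_n]$ with
$$\chi_b^2\le\frac{\lambda_K}{c_0\Psi_{\theta,K'}(n)},\qquad\alpha_b+c_0E_b\le\frac{\lambda_K}{\ell_n}.\tag{3.11}$$
The last inequality forces $b\to\infty$ and $E_b\to0$ as $n\to\infty$.

**Step 5. For every $\varepsilon>0$, the set $Y=\{n:\langle u-p,x_n-p\rangle\ge\varepsilon\}$ is negligible.** Suppose it is not, and take $Y'$ from Step 4.

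*Case 1: $N=\infty$.* By (R\*), there are indices $n_j\to\infty$ in $Y'$ with $\Psi_{1/j,1/j}(n_j)>j$. By (3.11) with $K=1$, there are $b_j$ with $|b_j-n_j|\le\ell_{n_j}/j$ and $\chi_{b_j}\to0$. By (3.5) and (3.10), $\|x_{b_j}-x_{n_j}\|\to0$. Step 2 shows that any weak cluster point $z$ of $(x_{n_j})$ lies in $\Gamma$. This contradicts $\langle u-p,z-p\rangle\ge\varepsilon$.

*Case 2: $N<\infty$.* Choose $\theta\in(0,1)$ with $\|u-p\|\sqrt{\lambda_1\theta/c_0}<\varepsilon$. By (R), there are $K$ and indices $n_j\to\infty$ in $Y'$ with $\Psi_{\theta,K}(n_j)\to\infty$. Take $b_j$ from (3.11), and pass to a subsequence with $x_{n_j}\rightharpoonup z$ and $x_{b_j}\rightharpoonup z'$. By Step 2, $z'\in\Gamma$.

If $b_j\le n_j$ infinitely often, then (3.5) and (3.10) give $\|z-z'\|\le\sqrt{\lambda_1\theta/c_0}$. Otherwise (3.10) verifies the hypotheses of Step 3 with $a_j=n_j$, and so $z=z'$. In either case
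$$\varepsilon\le\langle u-p,z-p\rangle\le\|u-p\|\,\|z-z'\|<\varepsilon,$$
a contradiction.

**Step 6. Strong convergence.** Put $f_n=\max\{0,\langle u-p,x_n-p\rangle\}$. By (3.4),
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_nf_{n+1}.$$
Consider windows $W$ with $\min W\to\infty$. Step 5 and the boundedness of $(f_n)$ give $\sum_W\alpha_nf_n\to0$. By (3.5) and (3.7),
$$\sum_W\alpha_n\|x_{n+1}-x_n\|\le\big(E(W)\max_W\alpha_n\big)^{1/2}+O\big(\max_W\alpha_n\big)\to0 .$$
Hence $\sum_W\alpha_nf_{n+1}\to0$.

For large $b$, choose $a$ with $\frac12\le\alpha([a,b))\le1$. Then $a\to\infty$ as $b\to\infty$, and
$$\|x_b-p\|^2\le e^{-1/2}\|x_a-p\|^2+o(1).$$
Taking upper limits gives $x_n\to p$. □

We turn to necessity. The construction moves a vector slowly through a sequence of coordinate planes, a device familiar from the counterexamples of Hundal [11] and of Kopecká and Paszkiewicz [13].

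**Theorem 3.2.** Let $2\le N\le\infty$, let $(\alpha_n)$ satisfy (i), and fix $\delta\in(0,1)$ and $\gamma_n\equiv\gamma\in(0,2)$. Let $\rho_n\in(0,1]$. Suppose that $(\rho_n^2)$ fails (R) if $N<\infty$, or fails (R\*) if $N=\infty$.

Then there are a problem satisfying (H), an anchor $u$ and parameters $r_{n,i},s_{n,i}\ge\rho_n$ such that, for every $x_1$, the sequence (3.1) does not converge strongly to $P_\Gamma u$. One can take $H_1=H_2=C=\ell^2$, $A=S_m=I$, $\varphi_i=\phi_i=0$ and $\Gamma=\{0\}$, with every bifunction of the form $\langle Mx,y-x\rangle$ for a bounded skew-adjoint operator $M$.

**Proof.** Let $e_0,e_1,\dots$ be the standard basis, let $u=e_0$, and put $w_n=\rho_n^2$. There are $\theta\in(0,1)$ and a non-negligible set $Y$ on which $\Psi_{\theta,\theta}$ is bounded if $N=\infty$, and each $\Psi_{\theta,K}$ is bounded if $N<\infty$. Constants in $O(\cdot)$ below are independent of the iteration index and of $j$.

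**Step 1. The time intervals.** Choose $\varepsilon>0$ and windows $W_j$ with $\min W_j\to\infty$ and $\alpha(Y\cap W_j)\ge\varepsilon$. Put $d_n=\lfloor\theta\ell_n/2\rfloor$. By (2.3), we may assume that $d_n\ge\theta\ell_n/4\ge1$ and $\alpha([n,n+\ell_n))\le1$ for all $n\in W_j$.

Cover $Y\cap W_j$ from left to right by intervals $[n,n+d_n)$, each starting at the first uncovered point. Let $X_j$ be the set of starting points, and let $Z_j$ be the smallest interval containing these intervals. Then $\alpha(Z_j)\le2$. After thinning out the windows, we have $\min Z_{j+1}>\max Z_j+1$.

The set $X_j$ is $\theta/4$-separated, and $\bigcup_{n\in X_j}[n,n+\ell_n)$ has $\alpha$-mass at most $2$. Apply Lemma 2.4(a), with $K=\lambda=1$, to the restriction of $\alpha$ to this union. We get
$$\sum_{n\in X_j}1/\ell_n=O(1).\tag{3.12}$$

We shall construct unit vectors $\xi_k$ with nonnegative coordinates, for $\min Z_j\le k\le\max Z_j+1$, such that $\xi_k=e_0$ whenever $n\le k\le n+d_n$ with $n\in X_j$. This ensures that
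$$\sum_{k\in Z_j}\alpha_k\langle e_0,\xi_{k+1}\rangle\ge\varepsilon.\tag{3.13}$$

**Step 2. Turns and parameters.** Put $L_{ab}x=\langle x,e_b\rangle e_a-\langle x,e_a\rangle e_b$. A *turn $a\to b$ in $d$ steps* is a path $\xi_k=\cos\psi_k\,e_a+\sin\psi_k\,e_b$, where $\psi_k$ increases from $0$ to $\pi/2$ by increments $\sigma_k=\pi/(2d)$. During a turn,
$$\|\xi_{k+1}-\xi_k+\sigma_kL_{ab}\xi_k\|\le\sigma_k^2,\qquad\sum\sigma_k^2=\frac{\pi^2}{4d}.$$
Between turns, the path rests at a basis vector and $\sigma_k=0$.

Each bifunction will be $\langle Mx,y-x\rangle$ on a set $\Omega$, which is either $\ell^2$ or its nonnegative cone $\ell^2_+$. To each turn $a\to b$ we shall assign one bifunction, called its *driver*, and a number $\omega>0$ such that, during the turn,
$$\langle v,M\xi_k\rangle\ge\omega\langle v,L_{ab}\xi_k\rangle\qquad(v\in\Omega).\tag{3.14}$$

At time $k$, give each bifunction the number $t=2\rho_k$, except that the driver of a current turn receives $t=2\rho_k+\sigma_k/(\delta\omega)$. Set $r_{k,i}=t$ for $F_i$ and $s_{k,i}=t/\gamma$ for $G_i$. All these parameters are at least $\rho_k$, and they do not depend on $x_1$.

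Consider a move $v\mapsto v^+$ of type F or G, with resolvent value $\tilde v\in\Omega$. Taking $y=\tilde v+\xi_k$ in (2.2) gives $\langle v^+-v,\xi_k\rangle\ge t\langle\tilde v,M\xi_k\rangle$. The move of type S is trivial. Sum over the moves, and use (3.14) and $\|z_k\|\le\|x_k\|$. This yields
$$\langle z_k,\xi_{k+1}\rangle-\langle x_k,\xi_k\rangle\ge2\delta\rho_k\sum_{\text{moves}}\langle\tilde v,M\xi_k\rangle-\sigma_k\|\tilde v_*-z_k\|-\sigma_k^2\|x_k\|,\tag{3.15}$$
where $\tilde v_*$ is the resolvent value of the driver. The last two terms vanish when the path rests.

**Step 3. Reduction.** It suffices to arrange that $\Gamma=\{0\}$ and that, for some numbers $g_k\ge0$,
$$\sum_{k\in Z_j}g_k^2=O(1),\qquad\langle z_k,\xi_{k+1}\rangle\ge\langle x_k,\xi_k\rangle-O\big(g_k\sqrt{E_k}+g_k^2\|x_k\|\big).\tag{3.16}$$
Indeed, suppose that $x_k\to0$. By (3.4),
$$c_0E_k\le\|x_k\|^2-\|x_{k+1}\|^2+2\alpha_k\|x_{k+1}\|,$$
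so $E(Z_j)\to0$. Moreover,
$$\langle x_{k+1},\xi_{k+1}\rangle\ge\alpha_k\langle e_0,\xi_{k+1}\rangle+\langle z_k,\xi_{k+1}\rangle-\alpha_k\|x_k\|.$$
Sum this over $Z_j$ and use (3.13), (3.16) and the Cauchy–Schwarz inequality. We obtain
$$\varepsilon\le O\Big(\sup_{k\ge\min Z_j}\|x_k\|+E(Z_j)^{1/2}\Big)\to0,$$
which is impossible.

**Step 4. The case $N=\infty$.** Let $\Omega=\ell^2$ and $\omega_i=2^{-i}/|Z_i|$. Let $F_i$ and $G_i$ correspond to $\omega_iL_{0i}$ and $\omega_iL_{i0}=-\omega_iL_{0i}$. Then $\Gamma=\{0\}$. Since $\min Z_j\ge j$, problem $j$ is in use throughout $Z_j$.

Let $n<n'$ be consecutive points of $X_j$. If $n+2d_n>n'-d_{n'}$, the path rests at $e_0$ until time $n'$. Otherwise, starting at time $n+d_n$, it turns $0\to j$ in $d_n$ steps, rests at $e_j$, and turns $j\to0$ in the last $d_{n'}$ steps before $n'$. The drivers are $F_j$ and $G_j$ respectively, and (3.14) holds with $\omega=\omega_j$.

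Put $g_k=\omega_j$ when the path rests at $e_j$, and $g_k=\rho_k+\sigma_k$ at all other times $k\in Z_j$. Each of these other times lies in $[n-\theta\ell_n,n+\theta\ell_n]$ for some $n\in X_j$. Since $\Psi_{\theta,\theta}$ is bounded on $Y$, (3.12) gives $\sum_{Z_j}g_k^2=O(1)$.

The two resolvent values of each problem differ by $O(\sqrt{E_k})$, and their operators are opposite. The first term on the right of (3.15) is therefore
$$O\Big(\rho_k\sqrt{E_k}\sum_i\omega_i\|L_{0i}\xi_k\|\Big)=O\big(g_k\sqrt{E_k}\big).$$
A move of problem $i$ that precedes the driver has length at most $2\rho_k\omega_i\|x_k\|$. Hence $\|\tilde v_*-z_k\|=O(\rho_k\|x_k\|+\sqrt{E_k})$, and (3.16) follows.

**Step 5. The case $N<\infty$.** Further problems can be given zero bifunctions on $\ell^2$, so we may assume $N=2$. For $l\ge0$ put
$$\Lambda_l=\sup_{n\in Y}\Psi_{\theta,2^l}(n),\qquad\omega_l=2^{-l}(1+\Lambda_{l+1})^{-1/2}.$$
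The sequence $(\omega_l)$ is decreasing and summable. On $\Omega=\ell^2_+$, let $F_1,G_1,F_2,G_2$ correspond to
$$M_1=\sum_{l\text{ even}}\omega_lL_{l,l+1},\quad M_2=\sum_{l\text{ odd}}\omega_lL_{l,l+1},\quad M_3=\sum_{l\ge1}\omega_lL_{l,0},\quad M_4=-M_1-M_2-M_3 .$$
If $x\in\Gamma$, the four vectors $M_ix$ have nonnegative coordinates and sum to zero. Hence $M_1x=0$, which gives $x=0$. Thus $\Gamma=\{0\}$.

A turn $l\to l+1$ is driven by $M_1$ or $M_2$, according to the parity of $l$, and (3.14) is then an equality with $\omega=\omega_l$. A turn $l\to0$ is driven by $M_3$. In that case (3.14) holds with $\omega=\omega_l$, because
$$M_3\xi_k-\omega_lL_{l,0}\xi_k=\langle\xi_k,e_0\rangle\sum_{l'\ge1,\ l'\ne l}\omega_{l'}e_{l'}\in\ell^2_+ .$$

Let $n<n'$ be consecutive points of $X_j$. Starting at time $n+d_n$, perform the turns $0\to1$, $1\to2,\dots$, using $2^ld_n$ steps for $l\to l+1$. Continue as long as the next turn can be completed by time $n'-d_{n'}$. If no turn is possible, rest at $e_0$ until time $n'$. Otherwise rest at the last vector $e_l$ reached until time $n'-d_{n'}$, and then turn $l\to0$ in $d_{n'}$ steps. By (3.12), $\sum_{Z_j}\sigma_k^2=O(1)$.

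Put $g_k=\sigma_k+\rho_k\max_i\|M_i\xi_k\|$. Consider the times $k\in[n,n'-d_{n'})$ at which the path rests at $e_l$ or turns $l\to l+1$. By construction, they satisfy
$$k\le n+2^{l+1}d_n\le n+2^l\ell_n,$$
so their total $w$-mass is at most $\Lambda_l/\ell_n$. At these times $\max_i\|M_i\xi_k\|=O(\omega_{l-1})$, uniformly in $l$, where $\omega_{-1}=1$. The interval $[n'-d_{n'},n')$ has $w$-mass at most $\Lambda_0/\ell_{n'}$. For the last point $n$ of $X_j$, the interval $[n,n+d_n)$ has $w$-mass at most $\Lambda_0/\ell_n$. Since $\sum_l\omega_{l-1}^2\Lambda_l<\infty$, (3.12) gives $\sum_{Z_j}g_k^2=O(1)$.

Finally, all four resolvent values $\tilde v_i$ lie within $O(\sqrt{E_k})$ of $x_k$ and of $z_k$. As $\sum_iM_i=0$,
$$\sum_i\langle\tilde v_i,M_i\xi_k\rangle=\sum_i\langle\tilde v_i-x_k,M_i\xi_k\rangle=O\Big(\sqrt{E_k}\max_i\|M_i\xi_k\|\Big).$$
Thus (3.15) implies (3.16). □

Combining the two theorems gives the characterization.

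**Corollary 3.3.** Let $2\le N\le\infty$, let $(\alpha_n)$ satisfy (i), and let $\rho_n\in(0,1]$. The following are equivalent.

1. The sequence (3.1) converges strongly to $P_\Gamma u$ for all problems satisfying (H), all $u$ and $x_1$, all parameters satisfying (ii) and (iii) with $\inf\beta_n>0$ and $\inf\gamma_n>0$, and all $r_{n,i},s_{n,i}\ge\rho_n$.
2. The sequence $(\rho_n^2)$ satisfies (R) if $N<\infty$, and (R\*) if $N=\infty$.

**Proof.** For the parameters in statement 1, the sequence in (iv) satisfies $w_n\ge c\rho_n^2$ for some $c>0$. So Theorem 3.1 shows that 2 implies 1. Theorem 3.2 gives the converse. □

**Remark 3.4.** For $N<\infty$, $\gamma_n=\gamma$ and $r_{n,i}=s_{n,i}=r_n$, the scheme (3.1) is (1.1). Hence the condition $\liminf r_n>0$ in Theorem 1.2 can be replaced by (R) for $w_n=\min\{1,r_n^2\}$. Conditions (A5) and (A6) and the upper semicontinuity of $G_i$ can be omitted. Since $\Psi_{\theta,1}(n)\ge\inf_{k\ge n}w_k/\alpha_k$, condition (R) holds in particular when $\alpha_n/r_n^2\to0$.

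## 4 Applications

### 4.1 Application to Systems of Split Variational Inequality Problems

Let $A_i:C_i\to H_1$ and $B_i:Q_i\to H_2$ be monotone and continuous. The bifunctions $F_i(x,y)=\langle A_ix,y-x\rangle$ and $G_i(x,y)=\langle B_ix,y-x\rangle$ satisfy (A1)–(A4). With $\varphi_i=\phi_i=0$, the set $\Gamma$ consists of the common fixed points that solve all the corresponding split variational inequalities.

**Theorem 4.1.** Theorem 3.1 applies to these systems whenever the remaining hypotheses in (H) hold. For $2\le N\le\infty$, Corollary 3.3 remains true when statement 1 is restricted to such systems.

**Proof.** The first assertion is a special case of Theorem 3.1. The second follows because the problems constructed in Theorem 3.2 have this form. □

### 4.2 Application to Systems of Convex Minimization Problems

If $F_i=G_i=0$, the resolvents are proximal mappings. Under (H) and (i)–(iv), the sequence (3.1) then converges strongly to the common fixed point $z$ nearest to $u$ such that, for all $i$, $z$ minimizes $\varphi_i$ on $C_i$ and $Az$ minimizes $\phi_i$ on $Q_i$. We make no claim of necessity for this subclass.

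We close with an example, in the general setting (H), that separates the two criteria.

**Example 4.2.** Let $\alpha_n=1/(n+1)$. Assume (ii) and (iii), with $\inf\beta_n>0$ and $\inf\gamma_n>0$. Fix $d\ge1$ and put $\Pi=\{\lfloor j^d\rfloor:j\in\mathbb N\}$. Require $r_{n,i},s_{n,i}\ge1$ for $n\in\Pi$, and allow arbitrary positive values at all other indices. Then strong convergence to $P_\Gamma u$ is guaranteed

- for all systems with a given finite $N\ge2$ if and only if $d\le2$;
- for all countable systems if and only if $d<2$.

To see this, recall that $\ell_n\sim\sqrt n$, while the gaps of $\Pi$ near $n$ are asymptotic to $d\,n^{1-1/d}$. On $\Pi$, the sequence $w_n$ is bounded away from zero.

If $d<2$, then for each $\theta>0$ the interval $[n-\theta\ell_n,n+\theta\ell_n]$ meets $\Pi$ for all large $n$. Thus $\Psi_{\theta,\theta}(n)\to\infty$, and (R\*) holds. If $d=2$, then $[n,n+3\ell_n]$ meets $\Pi$ for all large $n$. Thus $\Psi_{\theta,3}(n)\to\infty$, and (R) holds.

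For the converse statements, take $\rho_n=1$ on $\Pi$ and $\rho_n=2^{-n}$ elsewhere, and let $w_n=\rho_n^2$. The union $Y$ of the middle thirds of the gaps has density $1/3$, so it is non-negligible. If $d=2$, then $\Psi_{1/2,1/2}\to0$ on $Y$, and (R\*) fails. If $d>2$, then every $\Psi_{\theta,K}$ tends to $0$ on $Y$, and both conditions fail. Theorem 3.2 now applies.

In particular, when $\alpha_n=1/(n+1)$, the hypothesis $\liminf_nr_n>0$ of Theorem 1.2 can be weakened to $\liminf_jr_{j^2}>0$.

## 5 Conclusion

Under (H), and for systems of at least two split problems with independently chosen resolvent parameters, the lower bounds that guarantee strong convergence are described exactly by (R) for finite systems and by (R\*) for countable ones. The sufficiency theorem contains the main theorem of [12]. Our counterexamples use different parameters for different resolvents, so they do not settle the exact condition for $N=1$ or for one parameter shared by all resolvents.
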